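# Target Approximation under Adaptive Regularisation in PDE-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive regularisation method of Power and Pryer replaces the regularisation parameter in the optimality system of a Poisson control problem by a function $a$, with $\alpha\le a\le\beta\le1$. We ask whether the resulting state still approximates the target in $L^2$. On the unit cube, before discretisation, the worst-case error for targets of smoothness $s\in[0,1]$ has exact order $(\beta/\alpha)^{\gamma}\beta^{s/4}$. Here $\gamma=1/6$ in one dimension and $\gamma=1/4$ in two and three, where the exponent is also sharp for the finite element scheme. The dependence on $\beta/\alpha$ disappears if $a^{1/4}$ has Lipschitz constant below $1/\sqrt2$, subject to a further elementwise condition in the discrete case. In three dimensions this constant cannot be increased by $0.4\%$.

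**Keywords:** PDE-constrained optimal control, Adaptive regularisation, Finite element methods, High contrast

## 1 Introduction

The purpose of a tracking-type control problem is to bring a state $u$ close to a target $d$. Regularisation makes the problem well posed, at the price of a gap between the two. Estimates for this gap guide the choice of both the regularisation parameter and the mesh.

For Poisson control with a constant parameter $\alpha$, the gap is well understood. Neumüller and Steinbach [2] proved that it is $O(\alpha^{s/4})$ in $L^2$ for targets of smoothness $s\in[0,1]$. Langer, Löscher, Steinbach and Yang obtained the finite element counterpart [3]. They also treated spatially varying parameters that enter through the control cost [4, 5]. In all these formulations the state minimises a penalised $L^2$ distance to $d$, so $\|u-d\|\le\|d\|$ holds automatically.

Power and Pryer [1] proposed a different strategy. They eliminate the control first and then let the parameter vary elementwise, so that it acts as a diffusion coefficient. Their a posteriori estimates bound the distance to the solution with constant parameter. They also raise target approximation in a remark, without quantifying the effect of the variable parameter. That effect is not covered by [2–5], since the $L^2$ minimisation property is lost. Yet the parameter varies over as many as six orders of magnitude in their experiments.

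This paper determines how large the effect can be and how to prevent it. Theorems 4.1 and 4.2 give the exact worst-case order of the undiscretised target error on the unit cube. The loss is severe. In two and three dimensions, for the target $d=1$ and a suitable parameter with values in $[\alpha,1]$, the finite element state has $L^1$ norm of order $\alpha^{-1/4}$.

The remedy is a grading condition. For the undiscretised problem, Theorem 5.1 gives a locally weighted estimate, independent of the contrast, whenever $|\nabla a^{1/4}|\le\mu<1/\sqrt2=0.7071\ldots$. It extends to simplicial finite elements if the relative variation on each element is also small. Theorem 5.2 shows that in three dimensions the estimate fails at $\mu=(16/63)^{1/4}=0.7098\ldots$, even for a fixed smooth target.

Several of our tools have precedents. The norms in Section 5 are variable-weight versions of those of Zulehner [6], and superapproximation goes back to Nitsche and Schatz [7]. Our one-dimensional $L^1$ bound and grading condition parallel the stability theory of the $L^2$ projection [8, 9]. In one dimension the primitive of $u$ is a continuous smoothing spline with variable penalty; such splines were studied asymptotically in [10]. The construction in Section 4 combines double porosity [11] with insulated conductors, a familiar device for high-contrast diffusion [12, 13].

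Section 2 states the problem and Section 3 its discretisation. Section 4 proves the upper and lower bounds for arbitrary parameters, and Section 5 treats graded ones.

## 2 Optimal Control Problem

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded polyhedral Lipschitz domain with Poincaré constant $C_p$. We write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and drop $D$ when $D=\Omega$. Let $\lambda_j$ be the Dirichlet eigenvalues of $-\Delta$, and $d_j$ the coefficients of $d$ in an orthonormal eigenbasis. We set
$$|d|_s^2:=\sum_j\lambda_j^sd_j^2,\qquad 0\le s\le1 .$$

### 2.1 Optimality Conditions

Given $d\in L^2(\Omega)$, the model problem is to minimise $\frac12\|u-d\|^2+\frac\alpha2\|f\|^2$ subject to $-\Delta u=f$, $u\in H^1_0(\Omega)$. In terms of the adjoint variable $z=\alpha f\in H_0^1(\Omega)$, the minimiser is characterised by
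$$-\alpha\Delta u=z,\qquad-\Delta z+u=d.$$

### 2.2 Primal-Dual Formulation

Let $a$ be measurable, with
$$0<\alpha\le a\le\beta\le1,\qquad\kappa:=\beta/\alpha .$$
For a closed subspace $V\subset H^1_0(\Omega)$, the adaptively regularised problem is to find $u,z\in V$ such that
$$\langle a\nabla u,\nabla\varphi\rangle-\langle z,\varphi\rangle=0\qquad\forall\varphi\in V,\tag{1}$$
$$\langle\nabla z,\nabla\psi\rangle+\langle u,\psi\rangle=\langle d,\psi\rangle\qquad\forall\psi\in V.\tag{2}$$
Let $b_a((u,z),(\varphi,\psi))$ be the sum of the left-hand sides. Then
$$b_a((u,z),(u,z))=\|a^{1/2}\nabla u\|^2+\|\nabla z\|^2,\tag{3}$$
so the problem and its transpose are uniquely solvable. For the solution, (3) equals $\langle d,z\rangle\le C_p\|d\|\|\nabla z\|$. Hence
$$\|\nabla z\|\le C_p\|d\|,\qquad\|a^{1/2}\nabla u\|\le\tfrac12C_p\|d\|.\tag{4}$$

**Remark (Position of the parameter).** A variable control cost would replace (1) by $\langle\nabla u,\nabla\varphi\rangle=\langle a^{-1}z,\varphi\rangle$. In contrast, (1)–(2) with $V=H^1_0(\Omega)$ says that $u$ minimises $\|v-d\|_{H^{-1}}^2+\|a^{1/2}\nabla v\|^2$. The two problems agree when $a$ is constant.

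## 3 Finite Element Discretisation

Let $\mathcal T$ be a conforming, shape-regular, locally quasi-uniform mesh of simplices or cubes $T$, with diameters $h|_T=h_T$. Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of type $\mathbb P_k$ or $\mathbb Q_k$, $k\ge1$, with nodal interpolant $\Pi_h$. The scheme of [1] is (1)–(2) with $V=V_h$ and an elementwise constant $a=\alpha_h$.

For a positive weight $\ell$, we measure the approximability of the target by
$$\mathcal K_V(d;\ell):=\min_{v\in V}\big(\|d-v\|^2+\|\ell\nabla v\|^2\big)^{1/2}\le\|d\|.$$
If $V=H^1_0(\Omega)$ and $\ell$ is constant, then
$$\mathcal K_V(d;\ell)^2=\sum_j\frac{\ell^2\lambda_j}{1+\ell^2\lambda_j}\,d_j^2\le\ell^{2s}|d|_s^2.\tag{5}$$
If $d\in H^1_0(\Omega)$ and $\ell$ varies by a bounded factor on each element patch, the Scott–Zhang interpolant [14] gives
$$\mathcal K_{V_h}(d;\ell)\le C\|(h+\ell)\nabla d\|.\tag{6}$$

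## 4 Target Error Estimates

Put $\gamma_1=1/6$ and $\gamma_2=\gamma_3=1/4$. This section establishes the following two theorems.

**Theorem 4.1 (Upper bound).** *For every closed subspace $V\subset H^1_0(\Omega)$,*
$$\|u-d\|\le(1+\kappa^{1/2})^{1/2}\,\mathcal K_V(d;\beta^{1/4}).\tag{7}$$
*If $\Omega=(0,1)$ and $V=H^1_0(\Omega)$, then, with an absolute constant $C$,*
$$\|u-d\|\le C\kappa^{1/6}\,\mathcal K_V(d;\beta^{1/4}).\tag{8}$$

**Theorem 4.2 (Lower bound).** *Let $\Omega=(0,1)^n$. There are $c,\kappa_0>0$, depending only on $n$, such that the following hold whenever $\kappa\ge\kappa_0$.*

*(i) There are a uniform mesh of cubes, an elementwise constant $a$ with values in $[\alpha,\beta]$, and a Dirichlet eigenfunction $d$, such that*
$$\|u-d\|\ge c\,\kappa^{\gamma_n}\beta^{s/4}|d|_s\qquad\forall s\in[0,1].\tag{9}$$

*(ii) If $n\ge2$, $\beta=1$ and $d=1$, there are a uniform mesh of cubes with $h\sim\alpha^{1/4}$ and an elementwise constant $a$, taking three values in $[\alpha,1]$, such that $\|u\|_{L^1(\Omega)}\ge c\,\alpha^{-1/4}$.*

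*Both statements hold for $V=H^1_0(\Omega)$ and for $V=V_h$ of any degree on the given mesh. For $V=H^1_0(\Omega)$, statement (i) holds for all $\kappa\ge1$.*

By (5), the theorems show that on the unit cube, with $V=H^1_0(\Omega)$,
$$\sup_{\alpha\le a\le\beta}\ \sup_{|d|_s\le1}\|u-d\|\ \sim\ (\beta/\alpha)^{\gamma_n}\beta^{s/4}.$$
In particular, letting the parameter tend to zero uniformly does not ensure that the state approaches the target.

**Corollary 4.3 (Convergence criterion).** *Let $\Omega=(0,1)^n$, $V=H^1_0(\Omega)$, $0\le s<1$ and $0<\alpha_j\le\beta_j\to0$. The states converge to $d$ in $L^2$, for every $d$ with $|d|_s<\infty$ and every choice of $\alpha_j\le a_j\le\beta_j$, if and only if $(\beta_j/\alpha_j)^{\gamma_n}\beta_j^{s/4}$ is bounded.*

*Proof.* Necessity follows from (9) and the uniform boundedness principle. Conversely, if the sequence is bounded, the error operators are uniformly bounded with respect to $|\cdot|_s$. By the upper bound with $s=1$, they tend to zero on the dense subspace $H^1_0(\Omega)$. ∎

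The improvement in one dimension rests on the following lemma.

**Lemma 4.4 ($L^1$ bound).** *If $\Omega=(0,L)$ and $V=H^1_0(\Omega)$, then $\|u\|_{L^1}\le3\|d\|_{L^1}$.*

*Proof.* Let $g$ be continuous with $|g|\le1$. The transposed problem provides $y,w\in H^1_0(\Omega)$ with
$$-w''=y,\qquad p:=ay',\qquad p'=w-g,$$
and $\langle u,g\rangle=\langle d,w\rangle$. It suffices to show that $H:=\max|w|\le3$.

Suppose $H>3$. After changing signs, $w(x_0)=H$ at an interior point, where $w'(x_0)=0$ and $y(x_0)\ge0$. After reflecting the interval, we may also assume $p(x_0)\ge0$. Since $p'(x_0)>0$, we have $p>0$ on a maximal interval $(x_0,x_1)$. There $y$ is strictly increasing, so $y(x_1)>0$. Hence $x_1<L$ and $p(x_1)=0$.

By Taylor's formula,
$$\frac{H-w(x)}{(x-x_0)^2}=\int_0^1(1-\tau)\,y(x_0+\tau(x-x_0))\,d\tau,$$
which increases on $(x_0,x_1]$. As $w(x_1)\ge-H$, it follows that $w(x)\ge H-2H(x-x_0)^2/(x_1-x_0)^2$ there. Therefore
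$$0\ge p(x_1)-p(x_0)=\int_{x_0}^{x_1}(w-g)\ge(H/3-1)(x_1-x_0)>0,$$
a contradiction. ∎

### Proof of Theorem 4.1

**1. The general estimate.** Let $w\in V$ attain $\mathcal K_V(d;\beta^{1/4})$. Put $v=u-w$ and $y=z-\beta^{1/2}w$. Subtracting the Euler–Lagrange equation for $w$ from (2) gives
$$\langle\nabla y,\nabla\psi\rangle+\langle v,\psi\rangle=0\qquad\forall\psi\in V.\tag{10}$$
Set $X=\|a^{1/2}\nabla v\|$, $Y=\|\nabla y\|$ and $g=\beta^{1/2}\|\nabla w\|$. Testing (1) with $v$ and (10) with $z$, and adding, we obtain
$$X^2+Y^2=-\langle a\nabla w,\nabla v\rangle-\beta^{1/2}\langle\nabla w,\nabla y\rangle\le g(X+Y).$$
Thus $X+Y\le2g$ and $XY\le g^2$. Testing (10) with $v$ now yields
$$\|v\|^2\le\alpha^{-1/2}XY\le\kappa^{1/2}\|\beta^{1/4}\nabla w\|^2 .$$
The triangle and Cauchy–Schwarz inequalities give (7).

**2. Energy decay in one dimension.** Rescale lengths by $\beta^{-1/4}$. We may then assume that $\beta=1$, $\kappa^{-1}\le a\le1$ and $\Omega=(0,L)$ with $L\ge1$. Divide $\Omega$ into consecutive intervals $I_j$ with lengths in $[1,2]$. Choose $0\le\eta_j\in C_c^\infty(I_j)$ with integral one and uniformly bounded $C^3$ norms.

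First let $d$ be supported in $I_i$, with $\|d\|=1$. Put
$$p=au',\qquad E_j^2=\int_{I_j}\big(a|u'|^2+|z'|^2\big).$$
We have $p'=-z$ and $\|p\|_{I_j},\|p''\|_{I_j}\le E_j$, so interpolation gives $\|z\|_{I_j}=\|p'\|_{I_j}\le CE_j$. By (3), $\sum_jE_j^2\le CE_i$, and hence $\sum_jE_j^2\le C$.

The function $F=pu+zz'$ vanishes at $L$ and satisfies $F'=a|u'|^2+|z'|^2-dz$. Let $\tau_j=\sum_{l>j}E_l^2$. For $j>i$ we have $\tau_j\le-F$ and $u=z''$ on $I_j$. Therefore
$$\tau_j\le-\int\eta_jF=\int\big((\eta_jp)'-\eta_jz\big)z'\le CE_j^2=C(\tau_{j-1}-\tau_j).$$
Iterating, and arguing symmetrically for $j<i$, we find an absolute constant $q\in(0,1)$ such that $E_j\le Cq^{|i-j|}$.

**3. The $L^2$ bound.** Testing (2) with $\eta_j$ shows that $\min_{I_j}|u|\le Cq^{|i-j|}$. Let $H=\max_{I_j}|u|$. If $H>2\min_{I_j}|u|$, there is a subinterval, of length $\lambda$ say, on which $|u|\ge H/2$ and $u$ varies by $H/2$. Then
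$$\lambda H/2\le\|u\|_{L^1}\le3\sqrt2,\qquad H^2/4\le\lambda\kappa E_j^2,$$
where the first bound uses Lemma 4.4. Thus $H^3\le C\kappa E_j^2$. In either case,
$$\|u\|_{I_j}\le\big(H\|u\|_{L^1}\big)^{1/2}\le C\kappa^{1/6}q^{|i-j|/3}.$$
We split a general $d$ over the intervals and apply Young's convolution inequality. This shows that the solution operator $S:d\mapsto u$ has norm at most $C\kappa^{1/6}$ on $L^2$.

**4. The approximation estimate.** Given $v\in H^1_0(\Omega)$, define
$$c_j=\frac{\int_{I_j}v'}{\int\eta_j/a},\qquad w(x)=\int_0^x\frac1a\sum_jc_j\eta_j,\qquad g=\sum_jc_j\eta_j''' .$$
The function $w$ is monotone on each $I_j$ and agrees with $v$ at its endpoints. Moreover $|c_j|\le\sqrt2\|v'\|_{I_j}$, because $a\le1$. Hence $\|v-w\|+\|g\|\le C\|v'\|$.

The pair $(w,-\sum_jc_j\eta_j')$ solves (1)–(2) with target $w+g$. Consequently $Sd-d=S(d-w-g)-(d-w)$, and
$$\|Sd-d\|\le C\kappa^{1/6}\big(\|d-v\|+\|v'\|\big).$$
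This proves (8). ∎

### Proof of Theorem 4.2

We first construct examples with $\beta=1$ and then rescale. Let $1/\varepsilon$ be a multiple of $12$. Let $V_\varepsilon$ be the $\mathbb Q_1$ space on the grid of side $\varepsilon$, and let $V$ be any closed space with $V_\varepsilon\subset V\subset H^1_0(\Omega)$. We fix a large integer $M$ and take $\varepsilon$ small in terms of $M$. In Steps 1–6, constants $C$ are independent of $M$, $\varepsilon$ and $V$. Note that $C_p=1/(\pi\sqrt n)$.

**1. One dimension.** Take $d=e:=\sin\pi x$. Set $a=\varepsilon^3/M$ on $J=(\frac12-\varepsilon,\frac12+\varepsilon)$, and $a=1$ elsewhere. The hat function $\varphi$ on $J$ with integral one has $\|a^{1/2}\varphi'\|^2=2/M$. Hence (1) and (4) give
$$|z(\tfrac12)|\le C(M^{-1/2}+\varepsilon^{1/2}).$$

Testing (2) with $\psi=\frac12\min(x,1-x)$ gives $z(\frac12)=\pi^{-2}-\langle u,\psi\rangle$. On the two components of $\Omega\setminus J$, Poincaré's inequality and (4) give $\|u\|_{\Omega\setminus J}\le\pi^{-1}\|u'\|_{\Omega\setminus J}\le1/(2\pi^2)$. Since $0\le\psi\le\frac14$,
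$$\tfrac14\|u\|_{L^1(J)}\ge\frac7{8\pi^2}-C(M^{-1/2}+\varepsilon^{1/2}).$$
For large $M$ and small $\varepsilon$, we conclude that
$$\|u\|\ge c\,\varepsilon^{-1/2}.\tag{11}$$

**2. The comb.** Let $n\ge2$, and write $x=(x',t)$ with $x'\in Q=(0,1)^{n-1}$. Put $\Omega_-=Q\times(0,\frac12)$. The target is either $d=1$ or
$$d=e:=\sin(2\pi t)\prod_{i<n}\sin(\pi x_i).$$

We build a highly conducting comb with one thick tooth in $\Omega_-$ and many thin teeth in the upper half of $\Omega$. The thick tooth will force $u$ to be of size $1/\varepsilon$, and the thin teeth will spread this value over a fixed fraction of the domain.

For $1\le j\le1/(6\varepsilon)$, let $t_j=\frac12+3(j-1)\varepsilon$ and $I_j=[t_j,t_j+\varepsilon]$. Also let
$$I_0=[\tfrac14,\tfrac14+M\varepsilon],\qquad J=[\tfrac14-\varepsilon,\tfrac14+(M+1)\varepsilon].$$
The teeth and the spine are
$$R_j=[\varepsilon,1-\varepsilon]^{n-1}\times I_j\quad(j\ge0),\qquad\Sigma=[\varepsilon,2\varepsilon]\times[\varepsilon,1-\varepsilon]^{n-2}\times[\tfrac14,1-2\varepsilon].$$
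Let $R$ be their union, and put
$$G=\{x\in\Omega:\ x_1>3\varepsilon,\ t<\tfrac12-\varepsilon,\ t\notin J\}.$$
We define
$$a=\begin{cases}1&\text{on }R\cup G,\\ M\varepsilon^3&\text{on }\Omega_-\setminus(R\cup G),\\ \varepsilon^4&\text{elsewhere.}\end{cases}$$
The second set has measure at most $C\varepsilon$. We claim that, for large $M$, there is $c>0$ such that
$$\|u\|_{L^1(\Omega)}\ge c/\varepsilon\quad\text{for all small $\varepsilon$ and all $V$.}\tag{12}$$

If this fails for a given $M$, there is a sequence $\varepsilon\to0$, with associated spaces $V$, along which $\varepsilon\|u\|_{L^1}\to0$. By (4), we may assume that $z\rightharpoonup z_*$ in $H^1_0(\Omega)$. We show that this is impossible when $M$ is large.

**3. The state on the thick tooth.** Let $B$ be a box with sides at most one, and let $B'\subset B$ be obtained by shortening one side. Integrating the derivative of the cross-sectional mean shows that the means of $u$ over $B$ and $B'$ differ by at most $|B|^{-1/2}\|\nabla u\|_B$.

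We apply this with $B'=R_j\cap\Sigma$, and with $B=R_j$ and $B=\Sigma$. These boxes $B$ have measure at least $\varepsilon/C$, and $a=1$ on them. Let $\bar u$ be the mean of $u$ over $\Sigma$. Using also Poincaré's inequality on $R_j$ and (4), we obtain
$$\frac1{|R_j|}\int_{R_j}|u-\bar u|\le C\varepsilon^{-1/2}\qquad\forall j\ge0.$$
The thin teeth have total measure $\frac16(1-2\varepsilon)^{n-1}$, so $|\bar u|\le C(\|u\|_{L^1}+\varepsilon^{-1/2})$. Therefore
$$\|u\|_{L^1(R_0)}\le CM\varepsilon\big(\|u\|_{L^1}+\varepsilon^{-1/2}\big)\to0.\tag{13}$$

**4. The limiting adjoint.** We show that
$$z_*|_{\Omega_-}\in H^1_0(\Omega_-),\qquad\Big|\int_Qz_*(x',\tfrac14)\,dx'\Big|\le CM^{-1/2}.\tag{14}$$
Let $\phi_r(t)$ be the hat function of height one at the grid point $r$.

For $\omega\in C_c^\infty(Q)$, with multilinear interpolant $\omega_\varepsilon$, test (1) with $\varphi=\varepsilon^{-1}\omega_\varepsilon(x')\phi_{1/2+2\varepsilon}(t)$. For small $\varepsilon$ we have $a=\varepsilon^4$ on its support, so $\|a^{1/2}\nabla\varphi\|^2=O(\varepsilon)$. Thus
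$$\int_Qz_*(x',\tfrac12)\,\omega\,dx'=\lim\,\langle z,\varphi\rangle=0,$$
which proves the first assertion.

For the second, let $g_0$ be the sum of the $M+1$ hats with nodes in $I_0$. Put
$$g_j=\phi_{t_j}+\phi_{t_j+\varepsilon}-2\phi_{t_j+2\varepsilon}\quad(j\ge1),\qquad g=\sum_{j\ge0}g_j.$$
Let $\varphi\in V_\varepsilon$ equal $1$ at the nodes in $R$ and $g(t)$ at all other interior nodes. Then $\varphi=1$ on $R$, $\varphi=0$ on $G$, and $|\nabla\varphi|\le C/\varepsilon$. Hence
$$\|a^{1/2}\nabla\varphi\|^2\le C\varepsilon^{-2}(M\varepsilon^3\cdot\varepsilon+\varepsilon^4)\le CM\varepsilon^2,$$
and (1) gives $|\langle z,\varphi\rangle|\le CM^{1/2}\varepsilon$.

The bounded function $\varphi-g$ vanishes where $\operatorname{dist}(x',\partial Q)\ge3\varepsilon$. Poincaré's inequality in the remaining boundary layer gives $|\langle z,\varphi-g\rangle|\le C\varepsilon^{3/2}$.

Put $Z(t)=\int_Qz\,dx'$. For $j\ge1$, the functions $g_j$ have mean zero and supports of length $4\varepsilon$ with bounded overlap. Hence $\sum_{j\ge1}|\int Zg_j|\le C\varepsilon\int|Z'|\le C\varepsilon$. Combining these estimates,
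$$\Big|\int Zg_0\Big|\le CM^{1/2}\varepsilon.$$
Now $g_0\ge0$ is supported in $J$ and has integral $(M+1)\varepsilon$. Also, $Z$ converges weakly in $H^1(0,1)$ and hence uniformly. Dividing by $(M+1)\varepsilon$ and passing to the limit proves (14).

**5. The limiting residual.** On $G$ we use Poincaré's inequality in $x_1$, with $u=0$ at $x_1=1$. Together with (4), this gives
$$\|u\|_G\le\frac2\pi\|\partial_1u\|_G\le\frac1{\pi^2\sqrt n}.$$
For $x'\in[\varepsilon,1-\varepsilon]^{n-1}$ we have $\int_Ja^{-1}dt\le3/(M\varepsilon^2)$. Comparing $u$ with its mean over $I_0$ therefore yields
$$\int_J|u|\,dt\le3\int_{I_0}|u|\,dt+2\varepsilon\int_J|\partial_tu|\,dt\le3\int_{I_0}|u|\,dt+CM^{-1/2}\Big(\int_Ja|\partial_tu|^2dt\Big)^{1/2}.$$

Let $\psi\in C_c^\infty(\Omega_-)$. Its interpolant in $V_\varepsilon$ converges to $\psi$ in $W^{1,\infty}$, and is eventually supported in $\overline G\cup([\varepsilon,1-\varepsilon]^{n-1}\times J)$. We test (2) with this interpolant and use the last two estimates and (13). In the limit,
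$$|\langle d,\psi\rangle-\langle\nabla z_*,\nabla\psi\rangle|\le\frac{\|\psi\|}{\pi^2\sqrt n}+CM^{-1/2}\|\psi(\cdot,\tfrac14)\|_Q.\tag{15}$$
By density, (15) holds for all $\psi\in H^1_0(\Omega_-)$.

**6. The contradiction.** Choose $\psi\in H^1_0(\Omega_-)$ such that
$$\langle\nabla\psi,\nabla v\rangle=\int_Qv(x',\tfrac14)\,dx'\qquad\forall v\in H^1_0(\Omega_-).$$
The maximum principle gives $0\le\psi\le\frac12\min(t,\frac12-t)$, so $\|\psi\|^2\le1/384$. By (14), $|\langle\nabla z_*,\nabla\psi\rangle|\le CM^{-1/2}$.

Moreover $d\ge e$, and $e$ is a Dirichlet eigenfunction on $\Omega_-$ with eigenvalue $(n+3)\pi^2$. Thus
$$\langle d,\psi\rangle\ge\langle e,\psi\rangle=\frac{(2/\pi)^{n-1}}{(n+3)\pi^2}.$$
Inserting these bounds in (15), we obtain
$$\frac{(2/\pi)^{n-1}}{n+3}\le\frac1{\sqrt{384n}}+CM^{-1/2}.$$
For $n=2,3$, the left-hand side exceeds $0.06$ and the first term on the right is below $0.04$. This is a contradiction for large $M$, and (12) follows.

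**7. Rescaling.** Fix $M$, and mark the examples above with a hat. Their least parameter value is $\hat\alpha=\varepsilon^3/M$ for $n=1$ and $\hat\alpha=\varepsilon^4$ for $n\ge2$. By (11) and (12), $\|\hat u\|\ge c\hat\alpha^{-\gamma_n}$. For $\kappa\ge\kappa_0$ we can choose $\varepsilon$ so that $16/\kappa\le\hat\alpha\le C/\kappa$. With $d=1$, estimate (12) proves (ii).

For (i), take the target $e$ and let $m=\lceil\beta^{-1/4}\rceil$, so that $\beta/16\le m^{-4}\le\beta$. Extend $\hat a$ by even reflections, and $\hat u,\hat z$ by odd reflections. Set
$$a(x)=m^{-4}\hat a(mx),\quad u(x)=\hat u(mx),\quad z(x)=m^{-2}\hat z(mx),\quad d(x)=e(mx).$$
Then $\alpha\le a\le\beta$. To verify (1)–(2), fold a test function from the $m^n$ cells onto one cell, with the signs of the reflections. The two contributions from each interior face cancel, so the result is an admissible test function on that cell.

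Finally, $|d|_s\le C\beta^{-s/4}$ and $\|u-d\|\ge\|\hat u\|-1$. This gives (9) for large $\kappa_0$. If $\kappa<\kappa_0$ and $V=H^1_0(\Omega)$, take the same $d$ and $a=\beta$. The eigenvalue of $d$ is at least $\beta^{-1/2}$, so $\|u-d\|\ge\frac12\|d\|$, which suffices. ∎

## 5 Graded Regularisation

The quantity $\ell=a^{1/4}$ is the local length scale of (1)–(2). We now show that a bound on its slope removes the dependence on the contrast.

**Theorem 5.1 (Stability).** *Let $\ell\in W^{1,\infty}(\Omega)$ satisfy $\alpha\le\ell^4\le1$ and $|\nabla\ell|\le\mu<1/\sqrt2$. Then*
$$\|u-d\|\le\frac C{1-\sqrt2\mu}\,\mathcal K_V(d;\ell)\tag{16}$$
*in each of the following cases.*

*(i) $V=H^1_0(\Omega)$ and $a=\ell^4$. Here $C$ is an absolute constant.*

*(ii) $V=V_h$ on a simplicial mesh, $\ell$ is affine on each element $T$, $a|_T=\ell(x_T)^4$ for some $x_T\in T$, and*
$$h_T|\nabla\ell|\le c_0(1-\sqrt2\mu)\,\ell\quad\text{on }T.$$
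*Here $C$ and $c_0>0$ depend only on $k$ and the shape regularity.*

For $d\in H^1_0(\Omega)$, (6) and case (ii) give, for fixed $\mu$, the locally weighted estimate
$$\|u-d\|^2\le C\sum_{T\in\mathcal T}\big(h_T^2+\alpha_h^{1/2}|_T\big)\|\nabla d\|_T^2 .$$

**Theorem 5.2 (Instability).** *Let $0\in\Omega$, $V=H^1_0(\Omega)$ and*
$$\mu\ge\mu_n:=\Big(\frac{16}{n^2(16-n^2)}\Big)^{1/4}.$$
*Let $a=\min\{1,\max\{\alpha,\mu^4|x|^4\}\}$, so that $|\nabla a^{1/4}|\le\mu$. There is a target $d\in C_c^\infty(\Omega)$, independent of $\alpha$, such that $\|u\|\to\infty$ as $\alpha\to0$.*

**Remark (The critical slope).** The critical slope for uniform stability of the undiscretised problem therefore lies in $[1/\sqrt2,\mu_n]$. We have $\mu_1\approx1.0163$, $\mu_2\approx0.7598$ and $\mu_3\approx0.7099$. For $n=3$, the ratio of the endpoints is $(64/63)^{1/4}<1.004$.

**Remark (Enforcing the grading).** The algorithm of [1] imposes no grading, but one can be added. For every ordered pair of adjacent vertices, require
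$$\ell(x_j)\le\ell(x_i)+c\min\{|x_i-x_j|,\ell(x_i)\}.$$
For small $c$, depending only on $k$ and the shape regularity, this implies the gradient conditions of Theorem 5.1(ii) with $\mu=1/2$. The inequalities hold for constants and are preserved under suprema. Any nodal values in $[\alpha^{1/4},1]$ therefore have a largest graded minorant, which is still at least $\alpha^{1/4}$.

For the proof of Theorem 5.1, we introduce the norms
$$N(v,y)^2=\|v\|^2+\|\ell\nabla v\|^2+\|\ell^{-2}y\|^2+\|\ell^{-1}\nabla y\|^2,$$
$$N_*(\varphi,\psi)^2=\|\ell^2\varphi\|^2+\|\ell^3\nabla\varphi\|^2+\|\psi\|^2+\|\ell\nabla\psi\|^2 .$$
They satisfy $|b_{\ell^4}((v,y),(\varphi,\psi))|\le N(v,y)N_*(\varphi,\psi)$. We need two lemmata.

**Lemma 5.3 (Weighted inf-sup condition).** *Let $\ell$ be as in Theorem 5.1, and let $\theta=(1-\sqrt2\mu)/4$. For $v,y\in H^1_0(\Omega)$, set*
$$\varphi=2\ell^{-2}v-\ell^{-4}y,\qquad\psi=v+\theta\ell^{-2}y.$$
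*Then $N_*(\varphi,\psi)\le CN(v,y)$ and $b_{\ell^4}((v,y),(\varphi,\psi))\ge\frac\theta{24}N(v,y)^2$.*

*Proof.* Put $P=\ell\nabla v$, $Y=\ell^{-2}y$, $Q=\ell^{-1}\nabla y$ and $W=v-Y$. Then
$$\ell^2\varphi=2v-Y,\qquad\ell^3\nabla\varphi=2P-Q-4W\nabla\ell,$$
$$\psi=v+\theta Y,\qquad\ell\nabla\psi=P+\theta(Q-2Y\nabla\ell).$$
This proves the first bound. The integrand of the bilinear form is
$$\big(W^2-4W\,\nabla\ell\cdot P+2|P|^2\big)+\theta\big(|Q|^2-2Y\,\nabla\ell\cdot Q+Y^2+WY\big).$$
The first bracket is at least $(1-\sqrt2\mu)(W^2+2|P|^2)$. Since $1-\mu\ge\frac14$ and $|WY|\le\frac18Y^2+2W^2$, the second is at least $\frac14|Q|^2+\frac18Y^2-2W^2$. The integrand is therefore at least
$$\theta\big(2W^2+8|P|^2+\tfrac14|Q|^2+\tfrac18Y^2\big).$$
The inequality $v^2\le2W^2+2Y^2$ completes the proof. ∎

**Lemma 5.4 (Superapproximation).** *Let $\ell>0$ be affine on a simplex $T\in\mathcal T$, with $|\nabla\ell|\le1$ and $h_T|\nabla\ell|\le\delta\ell$ for some $\delta\le1$. For $j\in\{2,4\}$ and $v\in\mathbb P_k(T)$, the function $r=\ell^{-j}v-\Pi_h(\ell^{-j}v)$ satisfies*
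$$\|\ell^jr\|_T+\|\ell^{j+1}\nabla r\|_T\le C\delta\big(\|v\|_T+\|\ell\nabla v\|_T\big).$$

*Proof.* Put $\ell_T=\min_T\ell$ and $\rho=|\nabla\ell|/\ell_T$. Then $\ell\le2\ell_T$, $h_T\rho\le\delta$ and $\ell_T\rho\le1$. Since the derivatives of $v$ of order $k+1$ vanish, the interpolation estimate and Leibniz's rule give
$$\ell_T^j\big(\|r\|_T+h_T\|\nabla r\|_T\big)\le Ch_T^{k+1}\sum_{i=1}^{k+1}\rho^i|v|_{H^{k+1-i}(T)}.$$
By inverse estimates, the right-hand side is at most $C\delta\|v\|_T$. This bounds the first term.

For the gradient, multiply by $\ell_T/h_T$. The terms with $i\le k$ are then at most $C(h_T\rho)^i\ell_T\|\nabla v\|_T$. The last term is at most $C\ell_T\rho\,(h_T\rho)^k\|v\|_T\le C\delta\|v\|_T$. ∎

### Proof of Theorem 5.1

Let $w\in V$, write $N=N(u-w,z)$, and take $(\varphi,\psi)$ from Lemma 5.3 with $(v,y)=(u-w,z)$. In case (i), these test functions belong to $V$.

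In case (ii), put $\delta=4c_0\theta$ with $c_0\le1$. Lemma 5.4 gives
$$N_*(\varphi-\Pi_h\varphi,\psi-\Pi_h\psi)\le C\delta N.$$
Since also $|a-\ell^4|\le C\delta\ell^4$, we have
$$b_a((u-w,z),(\Pi_h\varphi,\Pi_h\psi))\ge\big(\tfrac\theta{24}-C\delta\big)N^2\ge\tfrac\theta{48}N^2$$
for small $c_0$. In this case we replace $(\varphi,\psi)$ by its interpolant.

In both cases $N_*(\varphi,\psi)\le CN$, and (1)–(2) yield
$$\tfrac\theta{48}N^2\le\langle d-w,\psi\rangle-\langle a\nabla w,\nabla\varphi\rangle\le C\big(\|d-w\|+\|\ell\nabla w\|\big)N.$$
As $\|u-d\|\le N+\|d-w\|$, minimising over $w$ proves (16). ∎

### Proof of Theorem 5.2

**1. A singular solution.** Let $r=|x|$ and $a_0=\mu^4r^4$. Away from the origin,
$$\Delta\,\nabla\!\cdot(a_0\nabla r^\sigma)+r^\sigma=q(\sigma)r^\sigma,\qquad q(\sigma)=1+\mu^4\sigma(\sigma+2)(\sigma+n)(\sigma+n+2).$$
We have $q(-\min(n,2))=1$ and $q(-n/2)=1-(\mu/\mu_n)^4\le0$. Hence $q$ has a root with
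$$-\min(n,2)<\sigma\le-n/2.$$

Choose $\chi\in C_c^\infty(\Omega\cap\{\mu r<1\})$ equal to one near the origin. For $x\ne0$, define
$$u_0=\chi r^\sigma,\qquad z_0=-\nabla\!\cdot(a_0\nabla u_0),\qquad d=u_0-\Delta z_0 .$$
Then $d$ vanishes near the origin, so it extends to a function in $C_c^\infty(\Omega)$.

The bounds on $\sigma$ show that $u_0\notin L^2(\Omega)$, whereas $u_0\in L^p(\Omega)\subset H^{-1}(\Omega)$ for some $p>n/\min(n,2)$. Both $a_0^{1/2}\nabla u_0$ and $\nabla z_0$ are $O(r^{\sigma+1})$, and hence square integrable. The fluxes of $a_0\nabla u_0$ and $\nabla z_0$ through small spheres are $O(r^{\sigma+n})$ and tend to zero. The defining equations therefore hold weakly on all of $\Omega$, with $z_0\in H_0^1(\Omega)$.

**2. Passage to the limit.** Let $B$ be the ball of radius $r_\alpha=\alpha^{1/4}/\mu$ about the origin, with $\alpha$ so small that $\chi=1$ on $B$. Put $v_\alpha=\chi\max(r,r_\alpha)^\sigma\in H^1_0(\Omega)$. Then $a\nabla v_\alpha$ equals $a_0\nabla u_0$ outside $B$ and vanishes inside. Thus
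$$b_a((u-v_\alpha,z-z_0),(\varphi,\psi))=\langle a_0\nabla u_0,\nabla\varphi\rangle_B+\langle u_0-v_\alpha,\psi\rangle .$$
Since $a_0\le a$ on $B$, identity (3) gives
$$\|\nabla(z-z_0)\|\le\|a_0^{1/2}\nabla u_0\|_B+C\|u_0-v_\alpha\|_{L^p}\to0 .$$
Consequently $u=d+\Delta z\to u_0$ in $H^{-1}(\Omega)$. As $u_0\notin L^2(\Omega)$, the states cannot remain bounded in $L^2(\Omega)$ along any sequence $\alpha\to0$. ∎

## 6 Conclusions

Placing a variable regularisation parameter inside the divergence gives up the automatic $L^2$ stability of the control problem. On the unit cube, before discretisation, the worst-case loss is exactly the sixth root of the contrast in one dimension and its fourth root in two and three. A slope bound below $1/\sqrt2$ on $a^{1/4}$ removes the loss, and this constant is within $0.4\%$ of optimal in three dimensions.

These results concern all parameters that the scheme admits. They are consistent with the a posteriori bounds of [1], and we do not claim that the algorithm there, started from a constant parameter, produces our examples. We have not determined the exact critical slope, and the one-dimensional upper bound with exponent $1/6$ is proved only for the undiscretised problem.
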